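# WHAT OFF-POLICY CORRECTION CANNOT SAVE: TIGHT ROUND BOUNDS FOR TOTAL EXPLOITABILITY IN COOPERATIVE GAMES WITH DETERMINISTIC POLICIES OR MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential trust region methods update $n$ cooperating agents in turn on one batch, with off-policy corrections for the agents already updated. The case for their efficiency rests largely on comparisons of upper bounds. We prove matching worst-case bounds for reaching total exploitability (the sum of the agents' unilateral gains) at most $\epsilon\le 1/300$ in single-state games with rewards in $[0,1]$. With exact corrections, $O(1/\epsilon)$ sweeps of $n$ greedy updates suffice. If each agent has $K\ge n^2$ actions and $\epsilon n$ exceeds an absolute constant, every simultaneous method needs $\Omega(n/\epsilon)$ iterations, even with exact per-agent advantages. However, corrections computed from batches of polynomial size cannot deliver this factor of $n$. With $N$ transitions per round, or even $N$ arbitrary exact linear measurements of the reward table, the optimal number of rounds is $\Theta(n/(\epsilon\log_K N))$. This law holds when $N\ge\max\{K,n/\epsilon\}$ and $\log_K N$ is at most a small multiple of $\epsilon n$. It covers stochastic output policies when $K\ge n^2$, and deterministic output policies for every $K\ge2$.

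## 1 INTRODUCTION

Trust region methods (Kakade & Langford, 2002; Schulman et al., 2015; 2017) improve a policy through a surrogate built from a batch of data. Their extensions to cooperative multi-agent reinforcement learning (MARL) fall into two families. Simultaneous methods such as MAPPO (Yu et al., 2022) and CoPPO (Wu et al., 2021) move all agents at once. Sequential methods such as HAPPO (Kuba et al., 2021) and A2PO (Wang et al., 2023) let each agent respond to the updates made before its own.

OPSPO (Anonymous, n.d.) takes the sequential approach further by correcting both the advantage and the state distribution after every agent. If agent $i$ moves by $\alpha^i$ in total variation, the leading term of its improvement bound scales as $\sum_i(\alpha^i)^2$. The corresponding terms for CoPPO and HAPPO scale as $(\sum_i\alpha^i)^2$. This suggests that a corrected sweep over one batch can be worth $n$ simultaneous updates.

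An upper bound cannot settle that suggestion. A better simultaneous method might close the gap. The corrections must also be estimated, and a batch might not contain the information they require. We resolve both issues in the worst case, in the regimes summarized below. The factor of $n$ is real when corrections are exact. When they come from data, no algorithm improves by more than a constant factor on exhaustive search over a few agents per batch.

We make three contributions. (i) For $K\ge n^2$ actions per agent, we prove a factor-$n$ separation between exact sequential updates and all simultaneous methods that use per-agent advantages, with total exploitability as the criterion (Corollary 1). (ii) We show that a round of $N$ measurements is worth $\Theta(\log_K N)$ single-agent updates. This holds for stochastic outputs when $K\ge n^2$ and for deterministic outputs when $K\ge2$, in the parameter ranges of Theorems 1–3. (iii) We give a masking argument that makes these lower bounds hold against randomized algorithms with arbitrary exact linear measurements (Theorem 4).

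Sec. 2 defines the model and Sec. 3 states the bounds. Sec. 4 constructs the hard games. Sec. 5 discusses earlier work and Sec. 6 concludes. All proofs are in Appendix A.

## 2 BACKGROUND

We first fix notation, and then describe what an algorithm may learn in one round.

### 2.1 Problem Formulation and Notation

A cooperative Markov game has $n$ agents with $K$ actions each, a finite state space, a common reward $r(s,\boldsymbol a)\in[0,1]$ and a discount $\gamma<1$. The set of joint actions is $\mathcal A=\{0,\dots,K-1\}^n$. A joint policy is a product $\boldsymbol\pi=\pi^1\times\dots\times\pi^n$ of stationary policies. Its normalized return is $\mathcal J(\boldsymbol\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tr_t$. We write $d^{\boldsymbol\pi}$ for its normalized discounted state distribution and $A^{\boldsymbol\pi}$ for its advantage function. The *per-agent advantage* is
$$A_i^{\boldsymbol\pi}(s,a^i)=\mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}\,A^{\boldsymbol\pi}(s,\boldsymbol a).$$

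We measure progress by the *total exploitability*, also called NashConv (Lanctot et al., 2017):
$$\mathrm{Gap}(\boldsymbol\pi)=\sum_{i=1}^n\Big[\max_{\bar\pi^i}\mathcal J(\bar\pi^i,\boldsymbol\pi^{-i})-\mathcal J(\boldsymbol\pi)\Big].\tag{1}$$
Every summand is nonnegative. The sum is a natural criterion for large teams, since the largest summand is automatically small when each agent has little influence.

Our lower bounds use a single state. Then $r$ is a vector indexed by $\mathcal A$, and $\mathcal J(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi}r$ for every $\gamma$. Mixing each agent toward its best response with weight $\alpha$ has first-order gain $\alpha\,\mathrm{Gap}(\boldsymbol\pi)$. For any $f:\mathcal A\to\mathbb R$, we write $\mathrm{Gap}_f$ for Eq. 1 with reward $f$.

### 2.2 Simultaneous and Sequential Policy Optimization

**Update Schemes** An idealized *simultaneous* iteration reads $A_1^{\boldsymbol\pi},\dots,A_n^{\boldsymbol\pi}$ exactly at one joint policy. It may then choose the next policy by any rule. An idealized *sequential* update reads $A_i^{\hat{\boldsymbol\pi}}$ for one agent, where $\hat{\boldsymbol\pi}$ includes all earlier updates. This is the quantity in OPSPO's surrogate when its corrections and expectations are exact. We call $n$ sequential updates a *sweep*. A sweep and a simultaneous iteration read the same number of values.

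**Rounds and Measurements** The next model contains these idealizations as well as the practical methods.

**Definition 1.** *In each* round*, an algorithm chooses at most $N$ vectors $v\in\mathbb R^{\mathcal A}$ and receives the exact values $\langle v,r\rangle$. Its choices may depend on a random seed and on earlier rounds. Computation is unrestricted. Let $R_{\rm sto}$ be the fewest rounds in which some algorithm, on every $r:\mathcal A\to[0,1]$, outputs a product policy with $\mathrm{Gap}\le\epsilon$ with probability at least $1/2$. Define $R_{\rm det}$ in the same way for deterministic output policies.*

One transition is one measurement, with $v$ the indicator of a joint action. So Definition 1 covers every method that collects $N$ transitions per batch under behavior policies fixed before the batch. These policies may be correlated, and the method may apply any critic or correction to all past data. The exact return of any target policy is also one measurement. An exact simultaneous iteration is one round with $N=nK$.

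Table 1: Optimal worst-case number of iterations to reach $\mathrm{Gap}\le\epsilon$ in single-state games, for $K\ge n^2$ and parameters in the range of Theorem 1.

| Information per iteration | Update scheme | Iterations |
|---|---|---|
| Exact per-agent advantages at one policy | Simultaneous | $\Theta(n/\epsilon)$ |
| $N$ chosen transitions, with any correction | Any | $\Theta(n/(\epsilon\log_KN))$ |
| $N$ exact linear measurements | Any | $\Theta(n/(\epsilon\log_KN))$ |
| $n$ successive exactly corrected advantages | Sequential | $\Theta(1/\epsilon)$ |

## 3 ROUND COMPLEXITY OF COOPERATIVE POLICY OPTIMIZATION

Sec. 3.1 records what exact corrections achieve. Sec. 3.2 gives the lower bounds, and Sec. 3.3 gives an algorithm that meets them.

### 3.1 Sequential Updates with Exact Corrections

Start from any deterministic policy $\boldsymbol\pi_0$. To obtain $\boldsymbol\pi_{l+1}$, draw an agent $i$ uniformly at random and make its policy greedy for $A_i^{\boldsymbol\pi_l}$. The standard potential argument (Monderer & Shapley, 1996; Song et al., 2021) gives the following rate.

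**Proposition 1.** *Suppose $\rho=\sup_{\boldsymbol\pi,\boldsymbol\pi',s}d^{\boldsymbol\pi}(s)/d^{\boldsymbol\pi'}(s)$ is finite. If $l$ is uniform on $\{0,\dots,L-1\}$, then $\mathbb E\,\mathrm{Gap}(\boldsymbol\pi_l)\le\rho n/L$.*

The proof is in Appendix A.2. A single-state game has $\rho=1$, so $\lceil2/\epsilon\rceil$ sweeps succeed with probability at least $1/2$, whatever the number of agents.

### 3.2 Lower Bounds for Every Algorithm

Throughout, $b=\log_KN$ and $c=2^{-30}$. We have not optimized constants.

**Theorem 1 (Stochastic Policies).** *Let $N\ge K\ge n\ge2$ and $0<\epsilon\le1/300$. Put $\beta=\ln N/\ln(2K/n)$ and assume $\beta\le c\,\epsilon n$. Then*
$$R_{\rm sto}\ \ge\ \frac{c\,n}{\beta\,\epsilon}.$$
*Here $\beta\le\log_2N$ always, and $\beta\le2b$ when $K\ge n^2$.*

**Theorem 2 (Deterministic Policies).** *Let $K\ge2$, $0<\epsilon\le1/300$, $N\ge\max\{K,n/\epsilon\}$ and $b\le c\,n$. Then*
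$$R_{\rm det}\ \ge\ \frac{c\,n}{b\,\epsilon}.$$

The proofs are in Appendices A.4 and A.5. For $K\ge n^2$ and $N=nK$ we have $\beta\le3$. Theorem 1 and Proposition 1 therefore separate the two update schemes.

**Corollary 1 (Sequential versus Simultaneous Updates).** *Let $K\ge n^2$ and $3/(cn)\le\epsilon\le1/300$. To reach $\mathrm{Gap}\le\epsilon$ with probability $1/2$ in all single-state games, every simultaneous method with exact per-agent advantages needs at least $cn/(3\epsilon)$ iterations. Exact sequential updates need at most $\lceil2/\epsilon\rceil$ sweeps.*

Three further consequences follow. First, sequential methods that work from batches fall under Theorem 1 too. For $N\ge K\ge n^2$ and $\epsilon=1/300$, finishing in $R$ batches requires $N\ge K^{\Omega(n/R)}$. Matching the constant number of exact sweeps thus requires exponentially large batches.

Second, a better state distribution correction cannot help. The hard games have one state, so that correction is already exact.

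Third, a large action set can be traded for a short horizon under decentralized observations. Let each agent make $H=\lceil2\log_2n\rceil$ binary decisions while seeing only its own earlier ones, and pay the reward at the end. An agent's policy is then equivalent to a distribution over $K=2^H$ actions, and Theorem 1 applies.

### 3.3 The Matching Algorithm

Draw the agents of Sec. 3.1 in advance, and split the draws into consecutive groups of $\lfloor b\rfloor$. In each round, take the next group and observe the reward of every joint action that agrees with the current one outside that group. This uses at most $K^{\lfloor b\rfloor}\le N$ transitions. Then carry out the group's greedy updates in order.

**Theorem 3 (Optimality of Exhaustive Search over Small Groups).** *For $N\ge K\ge2$ and $0<\epsilon\le1$,*
$$R_{\rm sto}\le R_{\rm det}\le\frac{6n}{b\,\epsilon}+1 .$$
*Hence $R_{\rm det}=\Theta(n/(b\epsilon))$ under the assumptions of Theorem 2, and $R_{\rm sto}=\Theta(n/(b\epsilon))$ under those of Theorem 1 with $K\ge n^2$.*

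The proof is in Appendix A.2.

## 4 THE HARD GAMES

Both games hide a sequence of independent random keys. The reward guides the agents toward a key only where they already match the preceding one. We must prevent exact measurements from exposing later keys, and we must keep the exploitability large until the last key is found.

### 4.1 Hiding Keys from Exact Measurements

Let $\kappa_1,\dots,\kappa_M$ be independent, finitely valued keys, and put $\eta=N^{-30}$. A random function $\phi$ on $\mathcal A$ is *rare* if $\Pr(\phi(\boldsymbol a)\ne0)\le\eta$ for each fixed $\boldsymbol a$.

**Definition 2.** *A* monomial *is a pointwise product $\phi_0\phi_1\cdots\phi_\ell$, $\ell\ge0$, of functions $\mathcal A\to[-1,1]$ that are determined by pairwise disjoint sets of keys. The factor $\phi_0$ uses at most $\kappa_1$. For $j\ge1$, the factor $\phi_j$ is rare and uses at most $\kappa_{m_j}$ and $\kappa_{m_j+1}$, where $1\le m_1<\dots<m_\ell\le M$. We call $m_j$ the* level *of $\phi_j$.*

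**Theorem 4 (Masking).** *Let $f:\mathcal A\to[0,1]$ be a sum of $Q$ monomials. Assume $N\ge2000$, $M\ge2$, and that $M$, $Q$, $n/\epsilon$ and $\ln(2|\mathcal A|)$ are all at most $N^2$. Let $\mathcal E\subseteq\mathcal A$ be determined by $\kappa_M$ and have a rare indicator. Suppose that, for all values of the keys, every product policy satisfies*
$$\mathrm{Gap}_f(\boldsymbol\pi)\le4\epsilon\ \Longrightarrow\ \boldsymbol\pi(\mathcal E)\ge1/2.\tag{2}$$
*Then $R_{\rm sto}\ge M$. If Eq. 2 is assumed only for deterministic policies, then $R_{\rm det}\ge M$.*

The proof is in Appendix A.3. Rarity alone would not suffice, because one generic exact measurement identifies $f$ among finitely many candidates. We therefore add to each hidden term a Gaussian vector whose covariance is a large multiple of that term's second moment matrix. This conceals the term in every direction, while rarity keeps the added vector uniformly small.

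### 4.2 A Game for Stochastic Policies

Fix positive integers $w,T,P$. Call $\lceil n/2\rceil$ agents *workers*. From the others, form $P$ disjoint groups of $2w$ *recorders*. Any remaining agents do not affect the reward.

The game has $P$ phases. Phase $p$ has $T$ *stage keys* followed by one *record key*, so there are $M=P(T+1)$ keys, ordered phase by phase. A stage key assigns an independent uniform action to every worker. The record key of phase $p$ does the same for recorder group $p$.

For a joint action, let $C_{p,t}$ count the workers who match stage key $t$ of phase $p$. Let $W_p$ count the recorders in group $p$ who do *not* match their key. Define
$$g(C)=\min\{(C/w-1)_+,\,1\},\qquad y(C)=\min\{C/(16w),\,1\},$$
$$\psi_p=\frac1T\sum_{t=1}^Tg(C_{p,t-1})\,y(C_{p,t}),\qquad o_p=g(C_{p,T}),\qquad x_p=1-\frac{W_p}{2w},\qquad I_p=\mathbf 1[W_p\le w],$$
with the convention $g(C_{p,0})=1$. Let $\tau$ be the first $p$ with $I_p=0$, or $P+1$ if there is none. The reward is
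$$f=\frac1{2P}\Big[\sum_{p<\tau}(1+x_p)+\mathbf 1[\tau\le P]\,(\psi_\tau+o_\tau x_\tau)\Big]\in[0,1].\tag{3}$$

A stage needs only $O(w)$ workers, but any worker can supply the next match. One small gain is therefore available to $\Omega(n)$ agents at once. When the stages of a phase are complete, its recorders secure the phase and free the workers for the next one.

**Proposition 2 (No Early Mixed Equilibria).** *Suppose $2^{15}wT\le n$. For all values of the keys, every product policy with $\mathrm{Gap}_f<1/(64P)$ satisfies $\Pr_{\boldsymbol\pi}(\tau=P+1)>7/8$.*

The proof is in Appendix A.4.

### 4.3 A Game for Deterministic Policies

Here the reward depends on at most $3w$ *symbols*. Each symbol is the sum modulo $K$ of the actions in its own block of $q=\lfloor n/(3w)\rfloor$ agents. Any member of a block can thus set its symbol to any value.

Two registers, numbered $0$ and $1$, hold $w$ symbols each. At most $w$ further symbols encode a clock $t\in\{0,\dots,M\}$, so that either adjacent clock value can be reached by changing one symbol. Each key $\kappa_m$ is a uniform string of $w$ symbols. Let $Y_m$ be the fraction of positions at which register $m\bmod2$ agrees with $\kappa_m$, and let $I_m=\mathbf 1[Y_m\ge3/4]$. Set $I_0=1$ and $Y_{M+1}=0$. The reward is
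$$f=\frac{M+\Psi}{3M},\qquad\Psi=\begin{cases}2t+Y_{t+1}&\text{if }I_t=1,\\-t&\text{if }I_t=0.\end{cases}\tag{4}$$
The team is paid to wind the clock back when it lacks the current key. Otherwise it is paid to find the next key and advance.

## 5 RELATED WORK

Agent-by-agent improvement was developed by Bertsekas (2019) and combined with trust regions by Kuba et al. (2021) and Wang et al. (2023). Recent work addresses variance and within-batch drift in sequential updates (Le & Ta, 2026; Deshmukh et al., 2026). For potential games, Song et al. (2021), Ding et al. (2022) and Alatur et al. (2024) give upper bounds for the largest unilateral gain, and Xiong & Singh (2026) give upper bounds on communication rounds. Anagnostides et al. (2026) prove lower bounds for one family of dynamics. Huang et al. (2022) show that single-agent deployment complexity grows with the horizon, whereas our games have a single state.

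Our constructions borrow from oracle lower bounds. Chains that expose one hidden direction per round appear in Nemirovski (1994) and Carmon et al. (2020). Zhou et al. (2025) use such chains to limit parallel search for stationary points of smooth functions in high dimension. Those functions are not returns of product policies, and those oracles are local. Hidden paths for local search go back to Aldous (1983), and our clock follows Zhang (2006). Brânzei & Li (2022) study local search in rounds. Babichenko & Rubinstein (2020) prove exponential query bounds for mixed equilibria of potential games at very high accuracy. Lemma 1 below is the usual divergence calculation from adaptive sensing (Arias-Castro et al., 2013).

The closest work is OPSPO, whose bound prompted our question. That bound compares surrogates under accurate corrections, and our results do not contradict it. To our knowledge, the factor-$n$ separation from all simultaneous methods and the tight bounds under exact linear measurements are new.

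## 6 CONCLUSION

We determined the worst-case number of rounds needed for small total exploitability, for deterministic outputs and for stochastic outputs with $K\ge n^2$, in the ranges of Theorems 1 and 2. Exact corrections make a sweep worth $n$ single-agent updates. A batch of size $N$ is worth only $\Theta(\log_KN)$ of them.

These results do not preclude gains on structured tasks. We claim no linear lower bound for stochastic outputs with $K<n$. The sum in Eq. 1 also matters. In a single-state game, repeatedly updating the agent with the largest gain brings that gain to at most $\epsilon$ in $O(1/\epsilon)$ simultaneous iterations.

## REFERENCES

P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

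I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

Anonymous. Efficient sequential policy optimization via off-policy correction in multi-agent reinforcement learning. Manuscript under review, n.d.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660, 2020.

D. Bertsekas. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120, 2019.

S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. In *COLT*, 2022.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

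S. Deshmukh, J. Subramanian, R. Addanki, and N. Vlassis. COSAC: Counterfactual credit assignment in sequential cooperative teams. arXiv:2604.17693, 2026.

D. Ding, C.-Y. Wei, K. Zhang, and M. Jovanović. Independent policy gradient for large-scale Markov potential games. arXiv:2202.04129, 2022.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. In *ICLR*, 2022.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. arXiv:2109.11251, 2021.

M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. In *NeurIPS*, 2017.

B. G. Le and V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

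D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

X. Wang et al. Order matters: Agent-by-agent policy optimization. arXiv:2302.06205, 2023.

Z. Wu et al. Coordinated proximal policy optimization. In *NeurIPS*, 2021.

N. Xiong and A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.

C. Yu et al. The surprising effectiveness of PPO in cooperative multi-agent games. In *NeurIPS*, 2022.

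S. Zhang. New upper and lower bounds for randomized and quantum local search. In *STOC*, 2006.

H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. In *COLT*, 2025.

## A PROOFS

### A.1 Useful Lemmas

**Lemma 1.** *Let $Z$ be a standard Gaussian vector and $h$ a fixed vector. A deterministic procedure reads a bounded number of adaptively chosen linear functionals of its input. Let $\Pi$ be the orthogonal projection onto their span. For every $s>0$, the transcripts on inputs $Z+h$ and $Z$ have total variation distance at most $s/2+\Pr_{Z+h}(\|\Pi h\|>s)$.*

*Proof.* Stop the procedure just before the first functional that would make the projection of $h$ longer than $s$. Orthonormalize the functionals as they arrive, skipping those in the span of earlier ones. Given the past, the coordinate along a new unit vector $e$ has law $\mathcal N(\langle e,h\rangle,1)$ on the first input and $\mathcal N(0,1)$ on the second.

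Before stopping, $\sum_e\langle e,h\rangle^2\le s^2$. By the chain rule, the stopped transcripts have Kullback–Leibler divergence at most $s^2/2$. By Pinsker's inequality, their distance is at most $s/2$. Hence any event $B$ satisfies
$$\Pr\nolimits_{Z+h}(B)\le\Pr\nolimits_{Z+h}(B,\text{ no stop})+\Pr\nolimits_{Z+h}(\text{stop})\le\Pr\nolimits_Z(B)+s/2+\Pr\nolimits_{Z+h}(\|\Pi h\|>s).\qquad\square$$

**Lemma 2.** *Let $C$ be a sum of independent Bernoulli variables, and let $C^{-i}$ omit the $i$-th one. With $g,y$ as in Sec. 4.2:*

*(a) $\sum_i[g(C)-g(C^{-i})]\le2$ and $\sum_i[y(C)-y(C^{-i})]\le1$.*

*(b) If $\mathbb EC\ge8w$, then $\mathbb Eg(C)\ge3/4$. If $\mathbb EC<8w$, then $\Pr(C\ge16w)\le1/2$.*

*Proof.* The first sum in (a) equals $C/w$ when $w<C\le2w$ and is zero otherwise. The second equals $C/(16w)$ when $C\le16w$ and is zero otherwise. If $\mu=\mathbb EC\ge8w$, Chebyshev's inequality gives $\Pr(C<2w)\le\mu/(\mu-2w)^2\le2/9$. The last claim is Markov's inequality. □

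### A.2 Proofs of the Upper Bounds

*Proof of Proposition 1.* The performance difference lemma (Kakade & Langford, 2002) states that
$$\mathcal J(\boldsymbol\pi')-\mathcal J(\boldsymbol\pi)=\mathbb E_{s\sim d^{\boldsymbol\pi'},\,\boldsymbol a\sim\boldsymbol\pi'}A^{\boldsymbol\pi}(s,\boldsymbol a).$$
Let $u_i(s)=\max_{a^i}A_i^{\boldsymbol\pi}(s,a^i)\ge0$. The greedy update $\boldsymbol\pi'$ of agent $i$ gains $\mathbb E_{d^{\boldsymbol\pi'}}u_i$. Any deviation $\boldsymbol\pi''$ by that agent gains at most $\mathbb E_{d^{\boldsymbol\pi''}}u_i\le\rho\,\mathbb E_{d^{\boldsymbol\pi'}}u_i$. Averaging over $i$ gives
$$\mathbb E[\mathcal J(\boldsymbol\pi_{l+1})-\mathcal J(\boldsymbol\pi_l)]\ge\frac{\mathbb E\,\mathrm{Gap}(\boldsymbol\pi_l)}{\rho n}.$$
Sum over $l<L$ and use $0\le\mathcal J\le1$. □

*Proof of Theorem 3.* The observations of a round include every reward needed by its $\lfloor b\rfloor$ greedy updates. So the algorithm reproduces the process of Proposition 1 exactly, with $\rho=1$. Take $L=\lceil2n/\epsilon\rceil\le3n/\epsilon$ and output a uniformly chosen iterate. By Markov's inequality it succeeds with probability at least $1/2$. The number of rounds is $\lceil L/\lfloor b\rfloor\rceil\le6n/(b\epsilon)+1$. □

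### A.3 Proof of Theorem 4

**Step 1: the masked game.** Put $\lambda=N^6$. For each monomial with $\ell\ge1$, define backward from $j=\ell$
$$X_\ell=\phi_\ell,\qquad G_j\sim\mathcal N\big(0,\lambda^2\,\mathbb E[X_jX_j^\top]\big),\qquad X_{j-1}=\phi_{j-1}(X_j+G_j)\quad(j\ge2).$$
Functions are viewed as vectors in $\mathbb R^{\mathcal A}$, and their products are pointwise. The covariances are deterministic. We draw all *masks* $G_j$, for all monomials, independently of one another and of the keys. Replace each such monomial by
$$\phi_0(X_1+G_1)=\phi_0\cdots\phi_\ell+\sum_{j=1}^\ell\phi_0\cdots\phi_{j-1}G_j,\tag{5}$$
and call the resulting sum $F$.

We have $\mathbb EX_j(\boldsymbol a)^2\le\eta$ for all $j\ge1$. For $j=\ell$ this is rarity. For smaller $j$, independence and induction give the bound $\eta(1+\lambda^2)\eta\le\eta$. Each mask coordinate therefore has variance at most $\lambda^2\eta$. There are at most $QM$ masks, so the Gaussian maximal inequality gives
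$$\mathbb E\|F-f\|_\infty\le QM\lambda\sqrt{2\eta\ln(2|\mathcal A|)}\le\sqrt2\,N^{-4}.$$
The event $V=\{\|F-f\|_\infty\le N^{-3}\}$ thus has probability at least $0.99$.

We give the algorithm the reward $r=(F+1)/3$. Measuring $r$ is equivalent to measuring $F$. On $V$, this reward lies in $[0,1]$, and
$$\mathrm{Gap}_f\le3\,\mathrm{Gap}_r+2nN^{-3}\le3\,\mathrm{Gap}_r+\epsilon.\tag{6}$$
Consider an algorithm with $M-1$ rounds. Extend it arbitrarily to all real answers and fix its seed.

**Step 2: truncations.** For $m\ge1$, obtain $F^{(m)}$ from $F$ by setting every factor of level at least $m$ to zero in Eq. 5, leaving the masks unchanged. The *$m$-front* of a monomial is the first position $j\ge1$ of level at least $m$, if there is one. Then $F^{(m)}$ uses only the keys $\kappa_1,\dots,\kappa_m$, and it uses no mask strictly after an $m$-front.

Let $S_m$ consist of all keys and all masks strictly after an $m$-front. Fronts only move forward as $m$ grows, so $S_m$ is part of $S_{m-1}$ for $m\ge2$. Let $\mathcal T_m(\cdot)$ be the transcript of the first $m$ rounds. Define $\delta_m$ as the total variation distance between
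$$\big(\mathcal T_m(F),S_m\big)\quad\text{and}\quad\big(\mathcal T_m(F^{(m)}),S_m\big),$$
and set $\delta_0=0$. We claim that
$$\delta_m\le\delta_{m-1}+\frac1{10M}\qquad(1\le m<M).\tag{7}$$

**Step 3: one round.** Index by $\alpha$ the monomials that have an $m$-front $j$. Write $U_\alpha=\phi_0\cdots\phi_{j-1}$, $X_\alpha=X_j$ and $G_\alpha=G_j$. Then
$$F^{(m)}=B+\sum_\alpha U_\alpha G_\alpha,\qquad F=B+\sum_\alpha U_\alpha(G_\alpha+X_\alpha),$$
where $B$, $U_\alpha$ and $X_\alpha$ involve none of the front masks.

Let $\Sigma_\alpha$ be the covariance of $G_\alpha$, and write $G_\alpha=\Sigma_\alpha^{1/2}Z_\alpha$ with $Z_\alpha$ standard Gaussian. Almost surely $X_\alpha$ lies in the range of its second moment matrix. Using the pseudoinverse, we can therefore write
$$X_\alpha=\Sigma_\alpha^{1/2}h_\alpha,\qquad\mathbb E[h_\alpha h_\alpha^\top]\preceq\lambda^{-2}I.$$

Condition on everything except $Z=(Z_\alpha)_\alpha$, and put $h=(h_\alpha)_\alpha$. Up to a fixed offset, a measurement $v$ applies the functional $\big(\Sigma_\alpha^{1/2}(U_\alpha v)\big)_\alpha$ to $Z$ in the game $F^{(m)}$. It applies the same functional to $Z+h$ in the game $F$.

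Let $\Pi_\alpha$ project onto the span of the vectors $\Sigma_\alpha^{1/2}(U_\alpha v)$, where $v$ ranges over the measurements of the first $m$ rounds. Its rank is at most $NM$. Put $s=1/(10M)$ and
$$\mathrm{Bad}=\Big\{\sum_\alpha\|\Pi_\alpha h_\alpha\|^2>s^2\Big\}.$$
All the functionals lie in the direct sum of the ranges of the $\Pi_\alpha$. Apply Lemma 1 and average over the conditioning, which includes $S_m$. This gives $\delta_m\le s/2+\Pr_F(\mathrm{Bad})$.

The measurements of the first $m$ rounds are determined by $\mathcal T_{m-1}$. So $\mathrm{Bad}$ is determined by $(\mathcal T_{m-1},S_m)$, and for $m\ge2$,
$$\Pr\nolimits_F(\mathrm{Bad})\le\delta_{m-1}+\Pr\nolimits_{F^{(m-1)}}(\mathrm{Bad}).$$

The vector $X_\alpha$ uses only keys of index at least $m$ and masks strictly after its $m$-front. None of these occurs in $F^{(m-1)}$. Moreover, $U_\alpha$ uses keys disjoint from those of $X_\alpha$. Thus $h_\alpha$ is independent of $\Pi_\alpha$ when the algorithm runs on $F^{(m-1)}$. For $m=1$ the same independence holds on $F$, because the first measurements are fixed.

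In either case $\mathbb E\|\Pi_\alpha h_\alpha\|^2\le NM/\lambda^2$. By Markov's inequality, the probability of $\mathrm{Bad}$ in that run is at most
$$\frac{QNM}{\lambda^2s^2}=\frac{100\,QM^3}{N^{11}}\le\frac1{20M},$$
where we used $QM^4\le N^{10}$ and $N\ge2000$. Since $s/2=1/(20M)$, Eq. 7 follows.

**Step 4: the output.** On $F^{(M-1)}$, the output $\boldsymbol\pi$ is independent of $\kappa_M$. Hence $\mathbb E\,\boldsymbol\pi(\mathcal E)\le\eta$, and $\boldsymbol\pi(\mathcal E)\ge1/2$ has probability at most $2\eta$. By Eq. 7, the same event has probability at most $2\eta+1/10$ on $F$. This holds for every seed.

If the algorithm succeeded with probability at least $1/2$ on every game, Eqs. 2 and 6 would give this event probability at least $\Pr(V)/2\ge0.49$. This is a contradiction. □

### A.4 Proofs for Stochastic Policies

*Proof of Proposition 2.* The keys are fixed, and all probabilities refer to $\boldsymbol\pi$. The workers and the recorder groups are mutually independent. We bound the gains of the two kinds of agents separately.

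**Workers.** We claim that for every phase $p$,
$$\mathbb Eo_p<3/4\ \Longrightarrow\ \mathrm{Gap}_f\ge\frac{128\Pr(\tau=p)-5}{2P}.\tag{8}$$
By Lemma 2(b), the hypothesis implies $\mathbb EC_{p,T}<8w$. Let $t$ be the first stage with $\mathbb EC_{p,t}<8w$. The same lemma gives
$$\mathbb E\big[g(C_{p,t-1})\,\mathbf 1[C_{p,t}<16w]\big]\ge\tfrac34-\tfrac12=\tfrac14.\tag{9}$$

For fixed recorder actions, $f$ is a nondecreasing function of the stage counts. Let $f^{-i}$ be its value when worker $i$ is removed from all counts. By Lemma 2(a), the losses from these removals, summed over $i$, are at most $3$ for each product $g\,y$ and at most $2$ for $o_\tau$. Only phase $\tau$ involves the workers, so
$$\sum_i(f-f^{-i})\le\frac5{2P}.$$

Now let worker $i$ deviate to its action in stage key $t$ of phase $p$. By monotonicity, the reward becomes at least
$$f^{-i}+\frac{\mathbf 1[\tau=p]}{2P}\cdot\frac{g(C^{-i}_{p,t-1})\,\mathbf 1[C_{p,t}<16w]}{16wT}.$$
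This remains true if the action also matches other keys. By Lemma 2(a) and Eq. 9, the numerators of the last fraction have total expectation at least $n/8-2\ge n/16$. They are independent of $\tau$. Since $n/(256wT)\ge128$, summing over workers proves Eq. 8.

**Recorders.** Let one mismatched recorder of group $p$ switch to its key. If $p<\tau$, the reward rises by $1/(4Pw)$. If $p>\tau$, it is unchanged. If $p=\tau$, it rises by at least $o_p/(4Pw)$. This includes the case where $I_p$ turns to one, since $\psi_p+o_px_p\le1+x_p$ and later phases contribute nonnegatively. Summing over recorders gives
$$\mathrm{Gap}_f\ge\frac1{4Pw}\sum_{p=1}^P\Pr(\tau\ge p)\Big(\mathbb E[W_pI_p]+\mathbb Eo_p\cdot\mathbb E[W_p(1-I_p)]\Big).\tag{10}$$

**Combining the bounds.** Let $p^*$ be the first phase with $\mathbb EW_p>w/2$, or $P+1$ if there is none. For $p<p^*$, independence within the group and two uses of Markov's inequality give
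$$\mathbb E[W_pI_p]=\sum_j\Pr(j\text{ mismatches})\Pr(W_p^{-j}\le w-1)\ge\tfrac12\mathbb EW_p\ge\tfrac w2\Pr(I_p=0).$$
By Eq. 10, $\mathrm{Gap}_f\ge\Pr(\tau<p^*)/(8P)$. The assumption $\mathrm{Gap}_f<1/(64P)$ therefore gives $\Pr(\tau\ge p^*)>7/8$.

It remains to exclude $p=p^*\le P$. There are three cases.

1. If $\mathbb Eo_p\ge3/4$, term $p$ of Eq. 10 is at least $\frac1{4Pw}\cdot\frac12\cdot\frac34\cdot\frac w2=\frac3{64P}$.
2. If $\mathbb E[W_pI_p]\ge w/4$, that term is at least $\frac1{32P}$.
3. Otherwise $\mathbb E[W_p(1-I_p)]>w/4$. Since $W_p\le2w$, we get $\Pr(I_p=0)>1/8$ and hence $\Pr(\tau=p)>1/16$. As $\mathbb Eo_p<3/4$, Eq. 8 gives $\mathrm{Gap}_f\ge\frac3{2P}$.

Each case contradicts the assumption, so $p^*=P+1$. □

*Proof of Theorem 1.* The hypotheses give $\beta\ge1$. Hence $N\ge n\ge2^{30}$ and $n/\epsilon\le n^2\le N^2$. Also $\ln(2|\mathcal A|)\le N^2$. Choose
$$w=\lceil30\beta\rceil\le31\beta,\qquad P=\Big\lfloor\frac1{300\epsilon}\Big\rfloor,\qquad T=\Big\lfloor\frac n{2^{15}w}\Big\rfloor.$$
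Then $P,T\ge1$ and $2wP\le n/4$, so the game of Sec. 4.2 exists. Its number of keys satisfies $2\le M\le n^2/2$ and
$$M=P(T+1)\ge\frac1{600\epsilon}\cdot\frac n{2^{15}\cdot31\beta}\ge\frac{cn}{\beta\epsilon}.$$

A fixed joint action matches a given key in at least $w$ places with probability at most
$$\binom nwK^{-w}\le\Big(\frac n{2K}\Big)^w\le\eta,$$
where we used $w!\ge2^w$. Thus every $I_p$ is rare, and so is every $g(C_{p,t})$ with $t\ge1$.

Put $\Gamma_p=I_1\cdots I_{p-1}$. Eq. 3 is the sum over $p$ and $t$ of the terms
$$\frac{\Gamma_p}{P}\Big[\frac{I_p(1+x_p)}2\Big],\qquad\frac{\Gamma_p}{2P}\big[o_px_p(1-I_p)\big],\qquad\frac{\Gamma_p}{2PT}\big[g(C_{p,t-1})y(C_{p,t})\big],\qquad-\frac{\Gamma_p}{2PT}\big[g(C_{p,t-1})y(C_{p,t})\big]I_p,$$
where the first two occur once per phase. Treat each bracket as one factor, and each indicator outside a bracket as another. Put the constants in $\phi_0$. When $t=1$, the bracket is $y(C_{p,1})$; merge it with $I_{p-1}$ if $p\ge2$, and with $\phi_0$ if $p=1$.

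Every factor after $\phi_0$ is now rare and uses one key or two consecutive keys. Within a term, these key sets are disjoint and increasing. So $f$ is a sum of $Q=2M\le N^2$ monomials.

Finally, $4\epsilon<1/(64P)$, so Proposition 2 gives Eq. 2 for $\mathcal E=\{I_P=1\}$. Theorem 4 yields $R_{\rm sto}\ge M$. □

### A.5 Proof for Deterministic Policies

*Proof of Theorem 2.* Since $1\le b\le cn$, we have $N\ge n\ge2^{30}$. Take $w=\lceil270b\rceil\le271b$. Then $q=\lfloor n/(3w)\rfloor\ge n/(6w)\ge1$.

**The clock.** Put $z=q/(48\epsilon)$, so that $6\le z\le N$. Choose the integer $j$ with $K^j\le z<K^{j+1}$, and set $K'=\lfloor z/K^j\rfloor$ and $M=K^jK'-1$. Then $z/2<M+1\le z$, so
$$2\le z/3\le M<z.$$
The clock uses $j+1\le w$ symbols, with the last one capped at $K'-1$ when it is read. Number the points of the grid $\{0,\dots,K-1\}^j\times\{0,\dots,K'-1\}$ by $0,\dots,M$ along a Hamiltonian path. Adjacent clock values then differ in one symbol, as Sec. 4.3 requires.

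**Monomials.** For a fixed joint action and $1\le m\le M$, the variable $wY_m$ is binomial with parameters $w$ and $1/K$. If $K\ge4$, then $\Pr(I_m=1)\le2^wK^{-3w/4}\le K^{-w/4}$. If $K\le3$, Hoeffding's inequality gives $\Pr(I_m=1)\le e^{-w/8}\le K^{-w/9}$. Both bounds are at most $\eta$. Eq. 4 can be written as
$$f=\frac{M-t}{3M}+\sum_{m=0}^M\mathbf 1[t=m]\,I_m\,\frac{3m+Y_{m+1}}{3M}.$$
The first term uses no key, and the term $m=0$ uses only $\kappa_1$. Each other term is a single rare factor of level $m$. So $f$ is a sum of $M+2$ monomials, and the size conditions of Theorem 4 hold.

**Exploitability.** Let $\mathcal E=\{I_M=1\}$, and take a joint action outside $\mathcal E$. One of three cases applies.

1. If $I_t=0$, then $t\ge1$, and moving the clock back raises $\Psi$ by at least $1$.
2. If $I_t=1$ and $I_{t+1}=0$, more than $w/4$ symbols disagree with $\kappa_{t+1}$. Correcting any one of them raises $\Psi$ by $1/w$, because $I_t$ does not depend on that register.
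3. If $I_t=I_{t+1}=1$, advancing the clock raises $\Psi$ by at least $1$.

In the last two cases $t<M$, since $I_M=0$. The best gains from changing single symbols therefore sum to at least $1/4$. Each symbol can be changed by any of $q$ agents, so
$$\mathrm{Gap}_f\ge\frac q{12M}>\frac q{12z}=4\epsilon.$$
This is Eq. 2 for deterministic policies. Theorem 4 gives
$$R_{\rm det}\ge M\ge\frac q{144\epsilon}\ge\frac{n}{864\cdot271\,b\epsilon}\ge\frac{cn}{b\epsilon}.\qquad\square$$
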